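# A Three-Halves Law and Asymptotically Optimal Reset Control for Networks of Identical Buffers and Positive Scalar Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rantzer, Lidström and Pates minimized the $L_2$-gain from reference to control, subject to a sufficiently large bound $\tau$ on the gain from disturbance to integrated error. This paper determines the cost of tightening that bound. For networks of identical stable first order nodes, and for stable scalar plants with non-negative impulse response, we find the exact value $\tau_0$ below which the optimal gain increases. As $\tau\uparrow\tau_0$, the increase is asymptotically proportional to $(\tau_0-\tau)^{3/2}$. After normalization, the sharp constant is $(2/3)^{3/2}$ for linear time-invariant controllers and $1/\pi$ for arbitrary causal controllers. The second constant is attained asymptotically by reset control. Lower bounds of the same form hold for every $\tau$ whenever the state matrix is symmetric, stable and leaves the range of the input matrix invariant.

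## 1. Introduction

Few $H_\infty$ problems can be solved in closed form. For systems with a symmetric state matrix, Lidström and Rantzer (2016) found such a solution by matching a lower bound obtained at zero frequency. Bergeling et al. (2019) and Pates et al. (2019) carried the method to other classes of systems. Integral action was brought in by Rantzer et al. (2016), through the following problem:

*Given $P(s)=(sI-A)^{-1}B$ with $A$ symmetric negative definite, find a stabilizing $K$ to*

$$
\text{minimize }\ \|(I+KP)^{-1}K\|_\infty\quad\text{subject to}\quad \|\tfrac1sP(I+KP)^{-1}\|_\infty\le\tau. \tag{1}
$$

They proved that for $\tau\ge\tau_*=\|A^{-2}B\|$, a PI controller attains the static lower bound $\gamma_0=\|P(0)^\dagger\|$. Their example shows that this controller can exceed $\gamma_0$ for smaller $\tau$. It leaves open what other controllers can achieve there. Once the optimum exceeds $\gamma_0$, the static argument no longer determines it, and (1) is a two-disk problem of the kind usually treated numerically (Apkarian and Noll, 2006).

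Here we prove explicit lower bounds for that regime and construct controllers that match them to leading order. For a network of identical nodes, $A=-aI$, the value $\gamma_0$ is attainable exactly when $\tau\ge\tau_0=1/(a\gamma_0)$. As $\theta=\tau/\tau_0\uparrow1$, the least relative increase of the gain is asymptotic to

$$
(2/3)^{3/2}(1-\theta)^{3/2}\ \text{ for linear controllers},\qquad \tfrac1\pi(1-\theta)^{3/2}\ \text{ for causal controllers}.
$$

Thus PI control is optimal among all causal controllers down to $\tau_0$. Just below $\tau_0$, every linear controller is beaten, whatever its order, and the ratio of the two increases tends to $\pi(2/3)^{3/2}\approx1.71$. The same ratio appears for every stable, strictly proper scalar plant with non-negative impulse response.

The nonlinear element that attains $1/\pi$ is a continuous version of the reset integrator of Clegg (1958). Combinations of PI and reset action, as well as reset bands, are treated by Baños and Barreiro (2012), and continuous resets by Le and Teel (2021). Beker et al. (2001) showed that reset control can meet time-domain specifications that no linear controller meets. For a single induced $L_2$ norm, however, nonlinear control gives no advantage (Khargonekar and Poolla, 1986). Problem (1) involves two norms. We are not aware of earlier work that determines its optimum above $\gamma_0$, or that proves asymptotic optimality of a reset element among all causal controllers in an $L_2$-gain problem.

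Section 2 states the problem for nonlinear controllers. The lower bounds and the sharp scalar law are proved in section 3, and applied in sections 4 and 5. Section 6 concludes, and the appendix contains four lemmas, including the analysis of the reset element.

## 2. Notation

Unless otherwise stated, signals are real and belong to $L_2[0,\infty)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The $L_1$ norm is $\|\cdot\|_1$ and the Euclidean norm is $|\cdot|$. The set $\mathcal W$ consists of the locally absolutely continuous $y$ with $y(0)=0$ and $y,\dot y\in L_2$. We write $x_\pm=\max(\pm x,0)$, denote the pseudo-inverse by $\dagger$, and put

$$
c_L=(2/3)^{3/2},\qquad c_N=1/\pi,\qquad \psi(\theta)=(1-\theta)_+^{3/2}\,\theta^{-1/2}.
$$

Plants are real rational, stable and strictly proper. The loop is $x=P(u-v)$, $e=r-x$, $u=K(e)$, with zero initial state. It is driven by the single signal

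$$
w=r+Pv=e+Pu,
$$

so every causal controller with a well-posed loop defines a causal map $u=Q(w)$. We say that a causal map $Q$ *achieves* $(\gamma,\tau)$ if, for all $w,v\in L_2$,

$$
\|Q(w)\|\le\gamma\|w\|,\qquad \|z\|\le\tau\|v\|,\quad\text{where }\ \dot z=Pv-PQ(Pv),\ \ z(0)=0. \tag{2}
$$

Let $\gamma_N(\tau)$ be the infimum of $\gamma$ over all causal $Q$, including nonlinear and time-varying ones. Let $\gamma_L(\tau)$ be the infimum over stable, proper, real rational $Q$. By the parametrization $Q=(I+KP)^{-1}K$, the number $\gamma_L(\tau)$ is the value of (1).

Every $Q$ constructed below has a globally Lipschitz state space model. Since $P$ is strictly proper, it is implemented by the well-posed controller $u=Q(e+Pu)$.

Two elementary facts will be used repeatedly. First, causality and (2) give $\int_0^T|u|^2\le\gamma^2\int_0^T|w|^2$ for all $T$. Integrating over the level sets of a weight gives

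$$
\int m|u|^2\le\gamma^2\int m|w|^2\qquad\text{for every non-increasing } m\ge0. \tag{3}
$$

Second, let $y\ge0$ be log-concave and integrable, and let $Y(t)=\int_t^\infty y$. Then $Y/y$ is non-increasing where $y>0$, because $y(t+s)/y(t)$ is non-increasing in $t$ for each $s\ge0$.

## 3. Main results

The first result applies in particular if $B$ has full row rank, or if $A=-aI$.

**Theorem 1.** *Let $P(s)=(sI-A)^{-1}B$, where $A$ is symmetric negative definite and the range of $B\neq0$ is $A$-invariant. Let $\xi$ be a unit left singular vector of $P(0)$ for its smallest non-zero singular value $1/\gamma_0$. Put*

$$
\tau_0=\frac{|\xi^TA^{-1}\xi|}{\gamma_0},\qquad \chi=\frac{|\xi^TA^{-1}\xi|}{|A^{-1}\xi|}\in(0,1].
$$

*Then, for every $\tau>0$,*

$$
\gamma_L(\tau)\ge\gamma_0\big[1+c_L\,\chi\,\psi(\tau/\tau_0)\big],\qquad
\gamma_N(\tau)\ge\gamma_0\big[1+c_N\,\chi\,\psi(\tau/\tau_0)\big].
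$$

**Proof.** Write $H=-A^{-1}$ and $M=P(0)$, so that $P=(I+sH)^{-1}M$. By invariance, both $\xi$ and $H\xi$ lie in the range of $M$. Suppose that $Q$ achieves $(\gamma,\tau)$, and set

$$
\eta=\gamma/\gamma_0-1,\qquad \alpha=\xi^TH\xi-\gamma_0\tau,\qquad \beta=\gamma_0\tau|H\xi|^2 .
$$

Then $\alpha_+^{3/2}\beta^{-1/2}=\chi\psi(\tau/\tau_0)$.

*Linear controllers.* Let $G=(\xi^TMQ\xi-1)/s$. Since $PM^\dagger(I+sH)\xi=\xi$,

$$
\xi^TH\xi-G=\xi^T(I+sH)\,\frac{P-PQP}{s}\,M^\dagger(I+sH)\xi .
$$

At $s=i\omega$ the right hand side has modulus at most $\gamma_0\tau(1+\omega^2|H\xi|^2)$. Hence $G$ is stable and strictly proper, and

$$
\operatorname{Re}G(i\omega)\ge\alpha-\beta\omega^2,\qquad \operatorname{Re}[i\omega G(i\omega)]\le\eta .
$$

The second inequality uses $|M^T\xi|=1/\gamma_0$. Lemma 4 with $d=0$ now gives

$$
\pi(\alpha-\beta\Omega^2/2)\le\pi\eta/\Omega\qquad\text{for all }\Omega>0.
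$$

Take $\Omega^2=2\alpha/(3\beta)$ if $\alpha>0$, and let $\Omega\to0$ otherwise. This yields $\eta\ge c_L\alpha_+^{3/2}\beta^{-1/2}$.

*Causal controllers.* Let $y(t)=1-\cos\Omega t$ on $[0,2\pi/\Omega]$, and $y(t)=0$ afterwards. The disturbance $v=M^\dagger(\xi y+H\xi\dot y)$ gives $w=Pv=\xi y$. Put $u=Q(w)$ and

$$
g(t)=\int_0^t(\xi^TMu-y).
$$

Apply $\xi^T(I+H\,d/dt)$ to $\dot z=w-Pu$ and integrate, to get

$$
\xi^Tz+\xi^TH\dot z=(\xi^TH\xi)\,y-g.
$$

Multiply by $y$ and integrate by parts. Since $\|\xi y\pm H\xi\dot y\|^2=\|y\|^2+|H\xi|^2\|\dot y\|^2$,

$$
(\xi^TH\xi)\|y\|^2-\langle y,g\rangle=\langle\xi y-H\xi\dot y,\,z\rangle\le\gamma_0\tau\big(\|y\|^2+|H\xi|^2\|\dot y\|^2\big).
$$

In other words, $\langle y,g\rangle\ge\alpha\|y\|^2-\beta\|\dot y\|^2$.

The function $y$ is log-concave, so (3) applies with $m=Y/y$ on $(0,2\pi/\Omega)$ and $m=0$ afterwards. Together with the Cauchy–Schwarz inequality, it gives

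$$
\langle y,g\rangle=\int Y\dot g=\int my\,(\xi^TMu-y)\le\eta\int my^2=\frac\eta2\|y\|_1^2 .
$$

Inserting $\|y\|_1=2\pi/\Omega$, $\|y\|^2=3\pi/\Omega$ and $\|\dot y\|^2=\pi\Omega$, we obtain

$$
\eta\ge\frac{\Omega(3\alpha-\beta\Omega^2)}{2\pi}.
$$

Take $\Omega^2=\alpha/\beta$ if $\alpha>0$, and let $\Omega\to0$ otherwise. ∎

The next result shows that neither constant can be increased. It uses the scalar control law

$$
u=w+\dot g,\qquad \dot g=\kappa w-\lambda g-\mu\operatorname{sgn}(g)\,(\rho|g|-|w|)_+,\qquad g(0)=0, \tag{4}
$$

with $w=e+Pu$ and positive parameters $\kappa,\lambda,\mu,\rho$. The state $g$ is a leaky integral of $w$, which is drained whenever $|w|$ is small compared with $|g|$.

**Theorem 2.** *Let $P$ be a stable, strictly proper, rational scalar plant with non-negative impulse response, normalized by $P(0)=1$. Put $\tau_0=-P'(0)$ and $X=P(1-P)/s$, and define $\nu$ by*

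$$
|X(i\omega)|=\tau_0(1-\nu\omega^2)+O(\omega^4).
$$

*Then $\nu>0$, and $\gamma_L(\tau)=\gamma_N(\tau)=1$ for $\tau\ge\tau_0$. As $\theta=\tau/\tau_0\uparrow1$,*

$$
\gamma_L(\tau)-1\sim c_L\frac{\tau_0}{\sqrt\nu}(1-\theta)^{3/2},\qquad
\gamma_N(\tau)-1\sim c_N\frac{\tau_0}{\sqrt\nu}(1-\theta)^{3/2}.
$$

*The second formula remains true when the infimum is restricted to the controllers (4).*

**Proof.** Let $h$ be the impulse response. Both $P$ and $(1-P)/(\tau_0s)$ are Laplace transforms of probability densities, namely $h$ and $\tau_0^{-1}\int_t^\infty h$. Therefore $|X(i\omega)|<\tau_0$ for $\omega\ne0$, and $2\nu$ is the sum of the two variances. In particular, $\nu>0$ and $Q=1$ achieves $(1,\tau_0)$.

Let $d_0$ be the sum of the two means and put $d=2\tau_0-d_0$. Near $\omega=0$,

$$
\arg X(i\omega)=-d_0\omega+O(\omega^3),\qquad \arg\frac{X(i\omega)}{P(i\omega)^2}=d\,\omega+O(\omega^3).
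$$

In the first two steps, all error terms are independent of the controller.

*Step 1: the linear lower bound.* Let a stable rational $Q$ achieve $(\gamma,\theta\tau_0)$ with $\theta<1$ close to one. Then $Q(0)=1$, so $G=(Q-1)/s$ is stable and strictly proper. On the imaginary axis,

$$
|X-P^2G|\le\theta\tau_0,\qquad \operatorname{Re}[i\omega G]\le\gamma-1.
$$

Put $\Omega^2=2(1-\theta)/(3\nu)$. For $|\omega|\le\Omega$,

$$
\operatorname{Re}[e^{-i\omega d}G]\ge\operatorname{Re}\Big[e^{-i\omega d}\frac{X}{P^2}\Big]-\frac{\theta\tau_0}{|P|^2}=\tau_0(1-\theta-\nu\omega^2)+O(\Omega^4).
$$

Lemma 4 gives

$$
\gamma-1\ge(1+o(1))\,\tau_0\,\Omega\,(1-\theta-\nu\Omega^2/2),
$$

which is the required bound.

*Step 2: the nonlinear lower bound.* Fix a smooth, positive, integrable, log-concave function $y_0$ on $\mathbb R$ with $|\dot y_0|+|\ddot y_0|\le Cy_0$. For small $\varepsilon>0$, define on the whole real line

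$$
y(t)=y_0(\varepsilon t),\qquad v(t)=y(t+\tau_0),\qquad \zeta(t)=v(t-d_0),\qquad w=Pv.
$$

Let $Q$ achieve $(\gamma,\tau)$. Apply the disturbance $v(t-T)$, $t\ge0$, shift the responses back by $T$, and take a weak limit along a sequence $T\to\infty$. The shifted inputs to $Q$ converge strongly to $w$. By weak lower semicontinuity of norms, we obtain $u,z\in L_2(\mathbb R)$ with

$$
\dot z=w-Pu,\qquad \|z\|\le\tau\|v\|,\qquad \int_{-\infty}^tu^2\le\gamma^2\int_{-\infty}^tw^2\quad\text{for all }t.
$$

Thus (3) holds on $\mathbb R$.

With $Y(t)=\int_t^\infty y$, define

$$
m=\frac Yy-d,\qquad \Phi(t)=\int_0^\infty h(s)\,Y(t+s+\tau_0-d_0)\,ds .
$$

The assumptions on $y_0$ give $y\le C\varepsilon Y$ and $y(t+s)\le e^{C\varepsilon|s|}y(t)$. So $m=(1+O(\varepsilon))Y/y$ is positive and non-increasing. Since $h$ has mean $\tau_0$ and decays exponentially, Taylor's formula gives, uniformly in $t$,

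$$
w=(1+O(\varepsilon^2))\,y,\qquad \Phi=Y-d\cdot y+O(\varepsilon)\,y .
$$

Hence $\Phi-mw=O(\varepsilon^2)Y$. As $\int Yy=\|y_0\|_1^2/(2\varepsilon^2)$, it follows that

$$
\int mw^2=(1+O(\varepsilon))\frac{\|y_0\|_1^2}{2\varepsilon^2},\qquad \int\frac{(\Phi-mw)^2}{m}=O(\varepsilon^2). \tag{5}
$$

By (3) and (5), both $m(u-w)^2$ and $\Phi^2/m$ are integrable, and therefore so is $\Phi|u-w|$. The function $Xv-z\in L_2(\mathbb R)$ has derivative $P(u-w)\in L_2(\mathbb R)$, so it vanishes at $-\infty$. Fubini's theorem and completion of a square give

$$
\langle\zeta,Xv-z\rangle=\int\Phi\,(u-w)\le\frac12\int m(u^2-w^2)+\int\frac{(\Phi-mw)^2}{2m}.
$$

On the left, $\langle\zeta,z\rangle\le\tau\|v\|^2$. Moreover, $\operatorname{Re}[e^{i\omega d_0}X(i\omega)]=\tau_0(1-\nu\omega^2)+O(\omega^4)$ on $\mathbb R$, so Parseval's formula gives

$$
\langle\zeta,Xv\rangle=\tau_0\big(\|v\|^2-\nu\|\dot v\|^2\big)+O(\varepsilon^3).
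$$

On the right, use (3) and (5). The result is

$$
\frac{\tau_0-\tau}{\varepsilon}\|y_0\|^2-\tau_0\nu\varepsilon\|\dot y_0\|^2\le(\gamma^2-1)(1+O(\varepsilon))\frac{\|y_0\|_1^2}{4\varepsilon^2}+O(\varepsilon^2).
$$

For fixed $\tau$, letting $\varepsilon\to0$ shows that $\gamma\ge1$. Choosing instead $\nu\varepsilon^2=1-\theta$ shows that

$$
\liminf_{\theta\uparrow1}\frac{\gamma_N(\theta\tau_0)-1}{(1-\theta)^{3/2}}\ge\frac{\tau_0}{\sqrt\nu}\cdot\frac{2(\|y_0\|^2-\|\dot y_0\|^2)}{\|y_0\|_1^2}.
$$

Take $y_0$ to be the convolution of $(1+\cos t)\mathbf 1_{|t|\le\pi}$ with $(n/\pi)\operatorname{sech}(nt)$. Convolution preserves log-concavity (Ibragimov, 1956), and the derivative bounds are inherited from $\operatorname{sech}$. As $n\to\infty$, the last quotient tends to $1/\pi$.

*Step 3: the upper bounds.* For positive $\eta,\alpha,\beta$, call $R$ an *$(\eta,\alpha,\beta)$-element* if it is a causal, globally Lipschitz map on $L_2$ with values in $\mathcal W$, such that $\|(Ry)'\|\le C\|y\|$ for some $C$ and

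$$
\langle y,(Ry)'\rangle\le\eta\|y\|^2\quad(y\in L_2),\qquad
\langle y,Ry\rangle\ge\alpha\|y\|^2-\beta\|y'\|^2\quad(y\in\mathcal W).
$$

Lemma 5 provides rational linear elements with $\eta\beta^{1/2}\alpha^{-3/2}$ arbitrarily close to $c_L$. Lemma 7 provides reset elements for which this quantity is arbitrarily close to $c_N$.

Fix an element and numbers $k>0$, $\nu_1$ with $k\beta<\nu_1<\nu$. Use $\varepsilon t$ as the time variable, which leaves ratios of norms unchanged, and denote its derivative by a prime. Write $P_\varepsilon(s)=P(\varepsilon s)$ and $X_\varepsilon(s)=X(\varepsilon s)/\tau_0$. Choose

$$
u=w+k\tau_0\varepsilon^3(Rw)' .
$$

Expanding $\|u\|^2$ shows that this map has gain at most $1+k\tau_0\eta\varepsilon^3+O(\varepsilon^6)$. For $w=P_\varepsilon v$, the equation $\varepsilon z'=w-P_\varepsilon u$ gives

$$
z/\tau_0=X_\varepsilon v-k\varepsilon^2P_\varepsilon R(P_\varepsilon v).
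$$

Let $y=(1+\sqrt\varepsilon s)^{-1}v\in\mathcal W$. Then $v-y=\sqrt\varepsilon\,y'$ and $\|v\|^2=\|y\|^2+\varepsilon\|y'\|^2$. On the imaginary axis, $P_\varepsilon$ and $X_\varepsilon$ are bounded by one and differ from one by $O(\varepsilon|\omega|)$. With the bounds on $R$, this implies

$$
\|X_\varepsilon v-y\|+\|P_\varepsilon R(P_\varepsilon v)-Ry\|=O(\sqrt\varepsilon)\,(\|v\|+\|y'\|).
$$

Expanding $\|z\|^2$ and using the lower bound on $\langle y,Ry\rangle$ therefore gives, for a constant $C_1$,

$$
\|z\|^2/\tau_0^2\le\|X_\varepsilon v\|^2-2k\alpha\varepsilon^2\|v\|^2+2k\beta\varepsilon^2\|y'\|^2+C_1\varepsilon^{5/2}\big(\|v\|^2+\|y'\|^2\big).
$$

For small $\varepsilon$ and all $\omega$,

$$
1-|X_\varepsilon(i\omega)|^2\ge2\nu_1\frac{\varepsilon^2\omega^2}{1+\varepsilon\omega^2}.
$$

When $|\varepsilon\omega|$ is below a small fixed constant, this follows from the definition of $\nu$. Elsewhere the left side is bounded away from zero and the right side is at most $2\nu_1\varepsilon$. Hence $\|X_\varepsilon v\|^2\le\|v\|^2-2\nu_1\varepsilon^2\|y'\|^2$, which absorbs all the terms in $\|y'\|^2$. We conclude that

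$$
\|z\|\le\theta\tau_0\|v\|,\qquad \theta^2=1-2k\alpha\varepsilon^2+C_1\varepsilon^{5/2}.
$$

As $\varepsilon\to0$, these values of $\theta$ cover a left neighbourhood of one, and $1-\theta\sim k\alpha\varepsilon^2$. The gain is thus at most

$$
1+(1+o(1))\,\tau_0\,\eta\,k^{-1/2}\alpha^{-3/2}(1-\theta)^{3/2}.
$$

Letting $k\uparrow\nu/\beta$ and applying Lemmas 5 and 7 proves both upper bounds. In the original time variable, the controller built from Lemma 7 has the form (4), with parameters $k\tau_0\varepsilon^3\kappa$, $\varepsilon\lambda$, $k\tau_0\varepsilon^3\mu$ and $\rho/(k\tau_0\varepsilon^2)$. ∎

## 4. Control on Networks

Let $B\ne0$ describe the controlled flows in a network, and suppose that the symmetric negative definite matrix $A$ commutes with $BB^T$. Simultaneous diagonalization gives

$$
P(s)=U\operatorname{diag}\Big(\frac{b_j}{s+a_j}\Big)V^T,\qquad a_j,b_j>0, \tag{6}
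$$

where $U$ and $V$ have orthonormal columns. We assume that the mode with the least static gain is also the slowest:

$$
a_1\le a_j,\qquad b_1/a_1\le b_j/a_j\qquad\text{for all }j. \tag{7}
$$

For identical buffers, $A=-aI$, this holds for every $B$ and hence on every graph. Let $\Gamma_L$ and $\Gamma_N$ denote the functions $\gamma_L$ and $\gamma_N$ of the single buffer $1/(s+1)$.

**Theorem 3.** *Assume (6) and (7), and put $\gamma_0=a_1/b_1$ and $\tau_0=b_1/a_1^2$. For $\bullet\in\{L,N\}$ and all $\theta>0$,*

$$
\gamma_\bullet(\theta\tau_0)=\gamma_0\,\Gamma_\bullet(\theta),\qquad c_\bullet\psi(\theta)\le\Gamma_\bullet(\theta)-1\le2\psi(\theta).
$$

*Moreover, $\Gamma_\bullet(\theta)-1\sim c_\bullet\psi(\theta)$ as $\theta\uparrow1$.*

**Proof.** Scale time and input so that $a_1=b_1=1$. Then $1\le a_j\le b_j$. If $Q$ achieves $(\gamma,\tau)$ for $P$, then $y\mapsto V_1^TQ(U_1y)$ achieves it for $1/(s+1)$, where $U_1$ and $V_1$ are the first columns.

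Conversely, let $Q$ achieve $(\gamma,\tau)$ for $1/(s+1)$. The same map run $b_j$ times faster, denoted $Q^{(j)}$, achieves $(\gamma,\tau/b_j)$ for $b_j/(s+b_j)$. Put

$$
Q_j=\frac{s+a_j}{s+b_j}\,Q^{(j)}.
$$

The filter has norm one and its inverse has norm $b_j/a_j$. Hence $Q_j$ achieves $(\gamma,\tau/a_j)$ for $b_j/(s+a_j)$, and $V\operatorname{diag}(Q_j)U^T$ achieves $(\gamma,\tau)$ for $P$. Both constructions preserve the class of stable rational maps, so the identity is proved.

The lower bounds and the asymptotics follow from Theorems 1 and 2, since $\tau_0=\chi=\nu=1$ for the single buffer. It remains to bound $\Gamma_L\ge\Gamma_N$ from above. For $\theta\ge1$, take $Q=1$.

For $1/7\le\theta<1$, take

$$
Q=1+\frac{(1-\theta)bs}{s+b},\qquad b=\frac{\sqrt{1-\theta^2}}{\sqrt2\,\theta}. \tag{8}
$$

Then $\|Q\|_\infty-1\le\psi(\theta)\sqrt{(1+\theta)/(2\theta)}\le2\psi(\theta)$. The map from $v$ to $z$ is $(s+\theta b)/[(s+b)(s+1)^2]$. Its norm is at most $\theta$, because

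$$
\theta^2(b^2+\omega^2)(1+\omega^2)^2\ge\theta^2b^2+\theta^2(1+2b^2)\omega^2=\theta^2b^2+\omega^2.
$$

For $\theta<1/7$, put $k=1/\theta$ and $K=\sqrt{3k}+k/s$. The map from $v$ to $z$ is $1/\Delta$, where $\Delta=s^2+(1+\sqrt{3k})s+k$, and

$$
|\Delta(i\omega)|^2\ge\omega^4+k\omega^2+k^2\ge k^2.
$$

The same estimate gives

$$
|Q(i\omega)|^2=\frac{(1+\omega^2)(3k\omega^2+k^2)}{|\Delta(i\omega)|^2}\le3k.
$$

Finally, $\sqrt\theta\,(1+2\psi(\theta))\ge\sqrt\theta+2-3\theta\ge\sqrt3$ on this interval, so $\sqrt{3k}\le1+2\psi(\theta)$. ∎

For $\tau\ge\tau_0$, the proof produces the PI controller $K=\gamma_0VU^T(I-A/s)$. For identical buffers, $\tau_*/\tau_0$ is the ratio between the largest and smallest non-zero singular values of $B$.

If $B$ is the incidence matrix of a complete graph, then $\tau_0=\tau_*$. The assumption of Rantzer et al. (2016) is then necessary for any causal controller to attain $\gamma_0$. On a path with $n$ nodes and $a=1$, we have $\tau_*=2\cos(\pi/2n)$ and $\tau_0=2\sin(\pi/2n)$.

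The controllers of Theorem 3 act on modes and are in general not decentralized. The lower bounds apply regardless of controller structure.

## 5. Example

Consider the single buffer $P=1/(s+1)$, for which $\gamma_0=\tau_0=\tau_*=1$. The formula of Rantzer et al. (2016) gives $K=(1+1/s)/\tau$, with gain $1/\tau$ for $\tau<1$.

No retuning of a PI controller recovers the exponent $3/2$. If $K=k_p+k/s$ is feasible in (1), the constraint at $s=0$ forces $k\ge1/\tau$. Also

$$
|Q(i\sqrt k)|^2=\frac{(1+k)(k_p^2+k)}{(1+k_p)^2}=k+\frac{(k_p-k)^2}{(1+k_p)^2}\ge k .
$$

Thus every PI controller has $\gamma\ge\tau^{-1/2}\ge1+(1-\tau)/2$. With $\delta=1-\tau\downarrow0$, the results compare as follows.

| Controller | Excess gain $\gamma-1$ |
|---|---|
| Rantzer et al. (2016) | $\sim\delta$ |
| Any PI controller | $\ge\delta/2$ |
| Second order controller from (8) | $\sim\delta^{3/2}$ |
| Infimum over linear controllers | $\sim(2/3)^{3/2}\delta^{3/2}$ |
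| Infimum over causal controllers | $\sim\delta^{3/2}/\pi$ |

Two controller states suffice for the last line. For this plant, (4) gives $\frac{d}{dt}(Pu)=e+\dot g$, so

$$
w=e+\int_0^te\,dt'+g,\qquad u=w+\dot g.
$$

This is the PI controller that is optimal at $\tau=1$, followed by one reset state.

Theorem 1 also covers the two unequal buffers in the example of Rantzer et al. (2016), where $\tau_*\approx1.43$. There $\gamma_0\approx2.92$, $\tau_0\approx0.182$ and $\chi\approx0.97$. No causal controller attains $\gamma_0$ when $\tau\le0.18$.

## 6. Conclusions

For networks of identical buffers and for positive scalar plants, we have found where the static bound in (1) ceases to be attainable, and the exact leading term of the cost beyond that point. The linear constant comes from an integral relation of Bode type. The nonlinear constant comes from Nash's inequality and is attained asymptotically by reset control.

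The strict advantage of nonlinear control is proved only for $\tau$ sufficiently close to $\tau_0$, and the factor $1.71$ concerns the excess over $\gamma_0$. For plants in Theorem 1 that do not satisfy (6) and (7), we have shown only that $\tau_0$ is a lower bound on the critical value of $\tau$.

## 7. Appendix

For $d=0$, the first lemma is an instance of the relations of Bode (1945) for functions whose real and imaginary parts are given on complementary frequency ranges. Throughout, $\sqrt{s^2+\Omega^2}$ is the branch that is analytic for $\operatorname{Re}s>0$ and positive for $s>0$.

**Lemma 4.** *Let $G$ be stable, strictly proper and rational. Let $\Omega>0$ and $d\in\mathbb R$ satisfy $|d|\Omega\le\pi/4$, and put*

$$
J(\omega)=|\Omega^2-\omega^2|^{-1/2}\,\Big|\frac{\Omega-\omega}{\Omega+\omega}\Big|^{\omega d/\pi}.
$$

*Then*

$$
\int_{|\omega|<\Omega}\operatorname{Re}[e^{-i\omega d}G(i\omega)]\,J(\omega)\,\mathrm d\omega=\int_{|\omega|>\Omega}\operatorname{Re}[i\omega G(i\omega)]\,\frac{J(\omega)}{|\omega|}\,\mathrm d\omega .
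$$

*For $d=0$,*

$$
\int_{|\omega|<\Omega}J=\pi,\qquad\int_{|\omega|<\Omega}\omega^2J=\frac{\pi\Omega^2}2,\qquad\int_{|\omega|>\Omega}\frac J{|\omega|}=\frac\pi\Omega .
$$

*For fixed $d$ and $\Omega\to0$, these values hold up to factors $1+o(1)$.*

**Proof.** With principal logarithms, define

$$
E(s)=\frac{\exp\big(\frac{isd}{\pi}[\log(s+i\Omega)-\log(s-i\Omega)]\big)}{\sqrt{s^2+\Omega^2}} .
$$

Its boundary values are $e^{-i\omega d}J(\omega)$ for $|\omega|<\Omega$ and $-i\omega J(\omega)/|\omega|$ for $|\omega|>\Omega$. The product $GE$ is analytic in the open right half plane. It is $O(|s|^{-2})$ at infinity and $O(|s\mp i\Omega|^{-3/4})$ near $\pm i\Omega$. By Cauchy's theorem its integral along the imaginary axis vanishes, and taking real parts gives the identity.

The three integrals are elementary for $d=0$. For other $d$, substitute $\omega=\Omega x$ and use dominated convergence. ∎

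**Lemma 5.** *For every $\delta\in(0,1)$ there is a stable, strictly proper, real rational $G$ that is a $(c_L+\delta,\,1-\delta,\,1)$-element.*

**Proof.** Let

$$
G_0(s)=1+s^2+\frac{c_L-(s^2+2/3)^{3/2}}{s}.
$$

The singularity at zero is removable, and $sG_0(s)\to c_L$ at infinity. On the imaginary axis,

$$
\operatorname{Re}[i\omega G_0]=c_L-(2/3-\omega^2)_+^{3/2}\le c_L,
$$

$$
\operatorname{Re}G_0=1-\omega^2+\frac{(\omega^2-2/3)_+^{3/2}}{|\omega|}\ge1-\omega^2.
$$

As a function of $(s-1)/(s+1)$, the function $(s+1)G_0$ is analytic in the unit disc, continuous on its closure, and has real Taylor coefficients. Its Fejér means converge uniformly. This gives a stable, strictly proper, real rational $G$ with $\|(s+1)(G-G_0)\|_\infty\le\delta$. Parseval's formula gives the two required inequalities. ∎

The next lemma rests on the sharp Nash inequality in one dimension (Sz.-Nagy, 1941; Carlen and Loss, 1993): if $f\in L_1(\mathbb R)$ and $f,\dot f\in L_2(\mathbb R)$, then

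$$
\|f\|^6\le\frac{27}{16\pi^2}\,\|\dot f\|^2\,\|f\|_1^4 .
$$

It is combined with the standard IMS localization argument (Cycon et al., 1987).

**Lemma 6.** *Let $\ell,\lambda>0$ and $\kappa=e^{\lambda\ell}/\pi$. If $f\ge0$ and $f,\dot f\in L_2(\mathbb R)$, then*

$$
\frac\kappa2\iint e^{-\lambda|t-s|}f(t)f(s)\,ds\,dt\ \ge\ \Big(1-\frac{\pi^2}{\ell^2}\Big)\|f\|^2-\|\dot f\|^2 .
$$

**Proof.** Nash's inequality and the arithmetic–geometric mean inequality give

$$
\|F\|^2-\|\dot F\|^2\le\frac{1}{2\pi}\|F\|_1^2.
$$

Let $\phi(t)=\sqrt{2/\ell}\,\sin(\pi t/\ell)$ on $[0,\ell]$ and $\phi=0$ elsewhere. Apply the last inequality to $F(t)=\phi(t-c)f(t)$ and integrate over $c\in\mathbb R$. The left side becomes $(1-\pi^2/\ell^2)\|f\|^2-\|\dot f\|^2$.

On the right, $f(t)f(s)/(2\pi)$ is integrated against $\int\phi(t-c)\phi(s-c)\,dc$. This kernel is at most one and vanishes for $|t-s|\ge\ell$, so it is at most $e^{\lambda\ell}e^{-\lambda|t-s|}$. ∎

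**Lemma 7.** *For every $\delta\in(0,1)$ there are $\kappa,\lambda,\mu,\rho>0$ such that the map $y\mapsto g$ defined by*

$$
\dot g=\kappa y-\lambda g-\mu\operatorname{sgn}(g)\,q,\qquad q=(\rho|g|-|y|)_+,\qquad g(0)=0,
$$

*is a $(c_N+\delta,\,1-\delta,\,1+\delta)$-element.*

**Proof.** Let $\ell>\pi$, $\kappa=e^{\lambda\ell}/\pi$ and $\rho\kappa\le\lambda$. The parameters are fixed at the end.

*Gain bounds.* The function $\operatorname{sgn}(g)q$ is globally Lipschitz, non-decreasing in $g$, and has Lipschitz constant one in $y$. The differences $\tilde y,\tilde g$ between two solutions therefore satisfy

$$
\tilde g\,\dot{\tilde g}\le-\lambda\tilde g^2+(\kappa+\mu)|\tilde y||\tilde g|.
$$

Hence the map is globally Lipschitz on $L_2$. Multiplying the state equation by $g$ and integrating gives

$$
\lambda\|g\|^2+\mu\int|g|q\le\kappa\langle y,g\rangle .
$$

Consequently $\langle y,g\rangle\ge0$, $\|g\|\le(\kappa/\lambda)\|y\|$ and $\|\dot g\|\le C\|y\|$. Since $|y|q\le\rho|g|q$,

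$$
\langle y,\dot g\rangle\le\kappa\|y\|^2-(\lambda-\rho\kappa)\langle y,g\rangle\le\kappa\|y\|^2 .
$$

*Decomposition of the time axis.* Now let $y\in\mathcal W$ and put

$$
f=(y-\rho g_+)_++(-y-\rho g_-)_+ .
$$

On each component $I$ of $\{f>0\}$, the sign of $y$ is constant. The system is odd, so it suffices to describe the case $y>0$.

On such an interval, $q=0$ wherever $g>0$, and the reset term is non-negative elsewhere. Thus

$$
\dot g\ge\kappa y-\lambda g,\qquad |\dot f|\le|\dot y|+\rho(\kappa|y|+\lambda|g|)\qquad\text{a.e. on }I. \tag{9}
$$

As $\dot f=0$ almost everywhere on $\{f=0\}$, we get $\|\dot f\|\le\|\dot y\|+2\rho\kappa\|y\|$.

Call $I$ *essential* if it contains a point where $|y|>\rho|g|$, and let $S$ be the union of the essential intervals. Outside $S$ we have $|y|\le\rho|g|$. Therefore $0\le|y|-f\mathbf 1_S\le\rho|g|$ everywhere, and

$$
\|f\mathbf 1_S\|\ge(1-\rho\kappa/\lambda)\|y\|,\qquad \int_{S^c}yg\ge-\rho\kappa^2\lambda^{-2}\|y\|^2. \tag{10}
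$$

*One essential interval.* Let $t_I$ be the left endpoint of $I$. Put $n_I=g_-(t_I)$ if $y>0$ on $I$, and $n_I=g_+(t_I)$ if $y<0$ on $I$. This is the part of the state that has the wrong sign when the interval begins.

Integrate the first inequality of (9), use $|y|\ge f$, and apply Lemma 6 to $f\mathbf 1_I$. The lemma applies because $f$ vanishes at the finite endpoints of $I$. This gives

$$
\int_Iyg\ \ge\ \Big(1-\frac{\pi^2}{\ell^2}\Big)\int_If^2-\int_I\dot f^2-\frac{n_I}{\sqrt{2\lambda}}\Big(\int_Iy^2\Big)^{1/2}. \tag{11}
$$

*Incomplete resets.* Where $q>0$, we have $\kappa|y|\le\kappa\rho|g|\le\lambda|g|$, and so $\dot q\le|\dot y|-\rho\mu q$. It follows that, almost everywhere,

$$
\frac{d}{dt}q^2\le\frac{\dot y^2}{2\rho\mu}.
$$

If $n_I>0$, then $f(t_I)=0$ forces $y(t_I)=0$, so $q(t_I)=\rho n_I$. On the other hand, $q$ vanishes at time zero and at some point of every essential interval.

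Given finitely many essential intervals, integrate the last inequality up to each $t_I$, starting from a zero of $q$ in the preceding one of these intervals, or from time zero for the first. The ranges of integration are disjoint, so

$$
\sum_{I\text{ essential}}n_I^2\le\frac{\|\dot y\|^2}{2\rho^3\mu}. \tag{12}
$$

*Summation.* Sum (11) over the essential intervals and use (10), (12) and the Cauchy–Schwarz inequality:

$$
\langle y,g\rangle\ge\Big[\Big(1-\frac{\pi^2}{\ell^2}\Big)\Big(1-\frac{\rho\kappa}\lambda\Big)^2-\frac{\rho\kappa^2}{\lambda^2}\Big]\|y\|^2-\big(\|\dot y\|+2\rho\kappa\|y\|\big)^2-\frac{\|y\|\,\|\dot y\|}{2\sqrt{\lambda\rho^3\mu}} .
$$

Choose first $\ell$ large, then $\lambda$ so small that $\kappa\le c_N+\delta$, then $\rho$ small, and finally $\mu$ large. The right hand side is then at least $(1-\delta)\|y\|^2-(1+\delta)\|\dot y\|^2$ for all $y\in\mathcal W$. ∎
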